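# A MODIFIED CONJUGATE-GRADIENT LINE-SEARCH ALGORITHM WITH SUPERLINEAR CONVERGENCE AT SMOOTH MINIMIZERS OF ŁOJASIEWICZ EXPONENT 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Griffin and Akrotirianakis proved that their inertia controlling conjugate-gradient method converges superlinearly to minimizers with positive definite Hessian. We change its inner stopping test and add a safeguarded extrapolation. If the new method accumulates at a local minimizer near which the objective is $C^6$ and satisfies the Łojasiewicz inequality with exponent $3/4$, then the whole sequence converges, and the function values have Q-order at least $3/2$. The minimizer need not be isolated, the rank of the Hessian may vary, and no convexity or Lipschitz error bound is assumed. The order is at least two when the minimizers form a $C^2$ manifold on which the Hessian has constant nullity. An iteration uses at most six conjugate-gradient solves. The results also hold in $\ell^2$ when the Hessian at the minimizer is Fredholm, and accuracy $\varepsilon$ then costs $O(\log(1/\varepsilon))$ Hessian-vector products. The analysis is asymptotic and assumes exact arithmetic.

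**Key words.** unconstrained optimization, conjugate gradient method, singular Hessian, Łojasiewicz inequality, superlinear convergence

**AMS subject classifications.** 90C06, 90C26, 90C30, 65K05, 49M15

## 1. Introduction.

We study the problem

$$\min_{x\in X} f(x), \tag{1.1}$$

where $f$ is of class $C^2$ and need not be convex. The main case is $X=\mathbb R^n$. We also allow $X=\ell^2$, where operation counts cannot rely on finite termination of conjugate gradients (CG). With $g_k=\nabla f(x_k)$ and $H_k=\nabla^2f(x_k)$, a Newton-CG method obtains its direction by applying CG to the model

$$m_k(s)=g_k^Ts+\tfrac12s^TH_ks. \tag{1.2}$$

In the inertia controlling method (ICMCG) of Zhou, Griffin and Akrotirianakis [18], rank-one modifications keep the curvature along each conjugate direction at or above $\lambda_k\|g_k\|$. This threshold vanishes with the gradient, a feature designed for singular Hessians. However, their local theorem [18, Theorem 3.12] gives superlinear convergence only when an accumulation point $x^*$ has positive definite Hessian.

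The degeneracy of a local minimizer $x^*$, with value $f^*$, can be measured by the exponent in the Łojasiewicz inequality

$$\|\nabla f(x)\|\ge\mu\,(f(x)-f^*)^{\theta}\qquad\text{for } x \text{ near } x^*, \tag{1.3}$$

where $\mu>0$. A larger exponent is a weaker requirement. A positive definite Hessian gives $\theta=1/2$, the Polyak–Łojasiewicz (PL) condition. The exponent $3/4$ also admits isolated minimizers with fourth-order growth (Theorem 6.2), singular solution sets such as that of $(x_1x_2)^2$, and overparametrized two-factor matrix factorization [11].

Recent Newton-CG methods with optimal global iteration complexity still assume a positive definite Hessian in their local theory [17, 20]. Under PL, Rebjock and Boumal [14] prove superlinear convergence of trust regions with truncated CG, and Zeng et al. [16] prove it for a MINRES line-search method. Lee and Wright [13] treat degenerate solutions under error bounds. For cubic regularization, the rates obtained from (1.3) are superlinear for $\theta<2/3$ and sublinear for $\theta>2/3$ [19]. Tensor methods converge superlinearly on uniformly convex functions of degree four if they use fourth derivatives [4].

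Two lines of work are closest to ours. Davis, Drusvyatskiy and Jiang [3] assume fourth-order growth and constant Hessian rank on the solution set. They alternate short gradient steps toward a "ravine" with Polyak steps along it, and reach accuracy $\varepsilon$ with $O(\log^2(1/\varepsilon))$ gradients. The classical theory of singular equations accelerates Newton's method by alternating ordinary and lengthened steps [9, 12]; see [6] for globalization. That theory needs a suitably placed starting point and a regularity condition. In our setting the condition requires the leading form on the null space to have an invertible Hessian along the direction of approach.

We combine the lengthened step of [9, 12] with ICMCG in a way that needs neither requirement. For $C^6$ objectives, Theorem 3.11 gives superlinear convergence whenever an accumulation point is a local minimizer satisfying (1.3) with $\theta=3/4$. To our knowledge this is the first such result for a method that solves a bounded number of linear systems per iteration and uses only function values, gradients and Hessian-vector products. The method stores a fixed number of vectors and does not use $f^*$, $\mu$, or the rank of the Hessian. It remains superlinearly convergent under the original hypotheses of [18, Theorem 3.12].

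Section 1.1 fixes notation and Section 1.2 motivates the extrapolation. Section 2 states the algorithm, Section 3 proves convergence, and Section 4 counts operations. Section 5 concludes. The appendix constructs the probe vectors used by the algorithm and shows that the hypotheses of [3] imply (1.3).

**1.1. Notation.** We omit the index $k$ within a single iteration, and write $u^Tv$ for the inner product in $X$. The reduction ratio is

$$\rho_k(s)=\frac{f(x_k+s)-f(x_k)}{m_k(s)}.$$

Near a local minimizer $x^*$ we put

$$H^*=\nabla^2f(x^*),\qquad e(x)=f(x)-f^*,\qquad \ell(x)=e(x)^{1/4},$$

with $e_k=e(x_k)$ and $\ell_k=\ell(x_k)$. The set of points near $x^*$ with $e=0$ is $S$. Positive constants $c,C$ may depend on $f$ and $x^*$ and may change from line to line.

A sequence $\{\xi_k\}$ in the unit ball of $X$ is *generic* if, for every nonzero continuous polynomial $\Phi$ on $X$, there is a $J$ such that $|\Phi(\xi_k)|\ge k^{-J}$ for all large $k$. Theorem 6.1 gives an explicit generic sequence, which does not depend on $f$.

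**1.2. Motivating the extrapolation.** Consider $f(y,z)=(z-y^2)^2+y^4$. At a point $(y,y^2)$ of the valley, the Newton step is $-\frac y3(1,2y)$. Three times this step leads to $(0,-y^2)$. The value of $f$ has not changed, so a line search rejects the point. Yet the distance to the minimizer has been squared, and a correction toward the valley turns this into a decrease of $f$.

The factor three comes from Euler's identity $\nabla^2Q(y)y=3\nabla Q(y)$ for a quartic form $Q$. In general $\nabla^2Q(y)$ may be singular, possibly at every $y$. We therefore evaluate the Hessian at a nearby probe point, where $\nabla^2Q$ has its largest possible rank. A regularized solve then locates the minimizer up to a null vector of that matrix. Lemma 3.8 shows that such a vector is a zero of $Q$, which suffices for a superlinear decrease.

## 2. Algorithm.

Steps 1–3 of Algorithm 1 are the outer iteration of [18], with $\lambda_k$ capped at one. Step 4 is the extrapolation.

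**Algorithm 1** (Line search with ICMCG and extrapolation)

Choose $x_1$, $\lambda_1\in(0,1]$ and a generic sequence $\{\xi_k\}$. Set $k_{\rm next}=1$. For $k=1,2,\dots$, as long as $g_k\neq0$:

1. Compute $[s_k,\mathrm{isMod}]=\mathrm{ICMCG}(H_k,g_k,\lambda_k)$.
2. Let $\gamma_k$ be the largest of $1,\frac12,\frac14,\dots$ with $\rho_k(\gamma_ks_k)\ge\frac14$. Set $x_{k+1}=x_k+\gamma_ks_k$ and $\Gamma_k=f(x_k)-f(x_k+\gamma_ks_k)$.
3. If $\gamma_k<1$, set $\lambda_{k+1}=\min\{2\lambda_k,1\}$. If $\rho_k(s_k)>\frac34$ and $\mathrm{isMod}=1$, set $\lambda_{k+1}=\lambda_k/2$. Otherwise set $\lambda_{k+1}=\lambda_k$.
4. If $k\ge k_{\rm next}$, set $t_k=2^{\sqrt k}\,\Gamma_k^{1/4}$, compute $\tilde x_k=\mathrm{EXTRAP}(x_k,\xi_k,t_k)$, and test
$$\|\tilde x_k-x_k\|\le\min\{k\Gamma_k^{1/4},\,k^{-2}\}. \tag{2.1}$$
If (2.1) fails, set $k_{\rm next}=2k$. If it holds and $f(\tilde x_k)<f(x_{k+1})$, replace $x_{k+1}$ by $\tilde x_k$.

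The inner iteration monitors

$$\nu_i=\|r_i\|^2/\|p_i\|,\qquad D_i=-g^T\hat s_i,$$

with $\nu_i=0$ if $r_i=0$. A comparison of these two numbers replaces the forcing sequence of [18]. We also stop after the first modified step.

**Algorithm 2** $[s,\mathrm{isMod}]=\mathrm{ICMCG}(H,g,\lambda)$

1. Set $\sigma=\lambda\|g\|$, $\hat H=H$, $\hat s_0=0$, $r_0=g$, $p_0=-g$, $\mathrm{isMod}=0$, $i=0$.
2. While $\mathrm{isMod}=0$ and $\nu_i>D_i^{3/4}$:
   - If $p_i^THp_i\le\sigma\|p_i\|^2$, set $\mathrm{isMod}=1$ and $\hat H=H+\delta r_ir_i^T$, where $\delta=(\sigma\|p_i\|^2-p_i^THp_i)/\|r_i\|^4$.
   - Set $\alpha_i=\|r_i\|^2/p_i^T\hat Hp_i$, $\ \hat s_{i+1}=\hat s_i+\alpha_ip_i$, $\ r_{i+1}=r_i+\alpha_i\hat Hp_i$.
   - Set $p_{i+1}=-r_{i+1}+(\|r_{i+1}\|^2/\|r_i\|^2)p_i$ and increase $i$ by one.
3. Return $s=\hat s_i$.

In Algorithm 3, $\mathcal S_\tau(H,b)$ is the first iterate of CG for $(H^2+\tau I)v=Hb$, started at zero, whose residual has norm at most $\tau t^5$. Thus

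$$\|\mathcal S_\tau(H,b)-(H^2+\tau I)^{-1}Hb\|\le t^5. \tag{2.2}$$

A *correction* is the map $\mathcal C(z)=z-\mathcal S_t(\nabla^2f(z),\nabla f(z))$, a Levenberg–Marquardt step for $\nabla f=0$.

**Algorithm 3** $\tilde x=\mathrm{EXTRAP}(x,\xi,t)$

1. Set $z_0=x+t\xi$, $\ z_1=\mathcal C(z_0)$, $\ z_2=\mathcal C(z_1)$.
2. With $H=\nabla^2f(z_2)$, set $z_3=x+\mathcal S_{t^5}\big(H,\ H(z_2-x)-3\nabla f(z_2)\big)$.
3. Set $z_4=\mathcal C(z_3)$ and return $\tilde x=\mathcal C(z_4)$.

With an exact inverse in Step 2, $z_3$ would be the tripled Newton step from $z_2$. Writing it as a displacement from $x$ keeps $z_3$ near $x$ in the directions that $H$ does not determine.

## 3. Convergence results.

We assume throughout that Algorithm 1 generates an infinite sequence. We first analyze the line-search step, and then the extrapolation.

Let $N$ be the number of steps of Algorithm 2. Put $D=D_N$ and

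$$\kappa_i=p_i^T\hat Hp_i/\|p_i\|^2=\max\{\sigma,\ p_i^THp_i/\|p_i\|^2\}.$$

Call an index $i$ *plain* if steps $0,\dots,i-1$ were unmodified. Every $i<N$ is plain, and $N$ is plain if $\mathrm{isMod}=0$. The first lemma collects standard CG identities; part (b) is the relation between CG and minimal residuals [2].

**Lemma 3.1.** *Algorithm 2 stops after finitely many steps, $N\ge1$, and the following hold.*

*(a) The $\nu_i$ are nonincreasing, $\nu_0=\|g\|$, and $D_{i+1}-D_i=\nu_i^2/\kappa_i$ for $i<N$. For $0\le j\le i\le N$ with $i\geq 1$,*

$$\|\hat s_j\|\le D_i/\nu_{i-1},\qquad \hat s_j^TH\hat s_j\le D_j\le D_i. \tag{3.1}$$

*(b) If $i$ is plain, then $\nu_i=\min\{\|q(H)g\|:\deg q\le i,\ q(0)=1\}$. The minimizing vector is a multiple of $p_i$ and equals $g+Hv_i$ for some $v_i\in\operatorname{conv}\{\hat s_0,\dots,\hat s_i\}$.*

*(c) If $i+1$ is plain, then $\nu_{i+1}^2\le(1-\kappa_i^2/\|H\|^2)\nu_i^2$.*

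*Proof.* A modification at step $i$ does not change $\hat Hp_j$ for $j<i$, since $r_i^Tp_j=0$. The iterates are therefore those of ordinary CG for the final $\hat H\succeq H$. The residuals are orthogonal, the directions are $\hat H$-conjugate, and

$$p_i=-\|r_i\|^2\sum_{j\le i}\frac{r_j}{\|r_j\|^2}.$$

Hence $\nu_i^{-2}=\sum_{j\le i}\|r_j\|^{-2}$ and $g^Tp_i=-\|r_i\|^2$. Step $i$ has length $\nu_i/\kappa_i$ and increases $D_i$ by $\nu_i^2/\kappa_i$. Together with $\hat s_j^T\hat H\hat s_j=D_j$, this gives (a).

For plain $i$, the vectors $q(H)g$ in (b) are the affine combinations of $r_j=g+H\hat s_j$, $j\le i$. The shortest one has weights $\nu_i^2/\|r_j\|^2$, which proves (b). If $r_i=0$, take $v_i=\hat s_i$.

For (c), apply $I-\alpha H$ to the minimizing vector and minimize over $\alpha$. Finally, if the loop never ended, (c) and $\kappa_i\ge\sigma$ would give $\nu_i\to0$, whereas $\nu_i>D_1^{3/4}>0$ for $i\ge1$. □

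By (3.1), $m(\gamma s)\le-\gamma D/2$ for $0<\gamma\le1$. The line search is therefore finite, and

$$\Gamma\ge\gamma D/8. \tag{3.2}$$

The next two results show that the global and local convergence proved in [18] is retained.

**Theorem 3.2.** *Every accumulation point of $\{x_k\}$ is stationary. In particular, $\|g_k\|\to0$ if $X=\mathbb R^n$ and the initial level set is bounded.*

*Proof.* Consider a subsequence converging to a nonstationary point. Since $\lambda\le1$, we have $D\ge D_1\ge\|g\|^2/\max\{\|H\|,\|g\|\}\ge c$ along it. Also $\nu_{N-1}\ge\min\{\|g\|,D_1^{3/4}\}\ge c$, so $\|s\|\le CD$.

The values $f(x_k)$ converge, so $\gamma D\to0$ by (3.2). Thus $\gamma\to0$, and eventually the trial step $2\gamma s$ was rejected. But $2\gamma s\to0$, and

$$|\rho(2\gamma s)-1|\le C\|\gamma s\|^2/(\gamma D)\le C\gamma D\to0,$$

a contradiction. □

**Theorem 3.3.** *Suppose that $x^*$ is an accumulation point, $H^*\succeq aI$ for some $a>0$, and $\nabla^2f$ is Lipschitz near $x^*$. Then $x_k\to x^*$ and $\rho_k(s_k)\to1$. For large $k$ the Hessian is not modified, and $\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^{3/2}$.*

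*Proof.* Near $x^*$ we have $H\succeq\frac a2I$ and $\sigma<a/2$, so no modification occurs. Then $\frac a2\|s\|^2\le D\le2\|g\|^2/a$, which gives $|\rho(s)-1|=O(\|s\|)$ and $\gamma=1$.

CG minimizes the $H^{-1}$-norm of the residual. Hence $\|g+Hs\|\le C\nu_N\le CD^{3/4}$, and so $e(x+s)\le C\|g\|^3$. The next iterate is either $x+s$ or a better point within $k^{-2}$ of $x$. Since $e$ is comparable to $\|\cdot-x^*\|^2$ near $x^*$, the stated inequality holds once $k$ is large and $x_k$ is close to $x^*$. Induction completes the proof. □

For the rest of this section we make the following assumption. Its last sentence is automatic in $\mathbb R^n$.

**Assumption A.** *The point $x^*$ is an accumulation point of $\{x_k\}$ and a local minimizer. Near $x^*$, $f$ is $C^6$ and satisfies (1.3) with $\theta=3/4$. The operator $H^*$ has closed range and a kernel $\mathcal K$ of finite dimension $d$.*

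The next lemma uses $e\ge0$ to bound derivatives, as in the Fefferman–Phong analysis of nonnegative functions [5]. Local norms built from a shifted Hessian are also used with third-order smoothness in [10]. Let $L$ bound the fourth derivative of $f$ near $x^*$, and put $\Lambda=3+L$.

**Lemma 3.4.** *There is an $\omega>0$ such that the following hold at every $x$ near $x^*$ with $e=e(x)>0$.*

*(a) If $\|s\|=\vartheta\ell\le\ell$, $g^Ts<0$ and $s^THs\le|g^Ts|$, then*
$$|\rho(s)-1|\le\vartheta+(1+L)e\vartheta^3/|g^Ts|.$$

*(b) The operator $A=H/e+\Lambda\ell^{-2}I$ satisfies $A\succeq\ell^{-2}I$. If $v^TAv\le\omega$, then $\|g+Hv\|>\omega\ell^3$.*

*Proof.* Let $T=\nabla^3f(x)$. Expand the inequality $e(x+s)+e(x-s)\ge0$ for $\|s\|=\ell$, and the inequalities $e(x\pm2s)+2e(x\mp s)\ge0$ for $\|s\|\le\ell$. The linear terms cancel, and we obtain

$$H\succeq-(2+L)\ell^2I,\qquad |T[s,s,s]|\le\Lambda e+3s^THs\quad(\|s\|\le\ell). \tag{3.3}$$

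For (a), apply the second inequality to $s/\vartheta$. It gives $|T[s,s,s]|\le\Lambda e\vartheta^3+3\vartheta|g^Ts|$, and therefore

$$|f(x+s)-f(x)-m(s)|\le\tfrac12\vartheta|g^Ts|+\tfrac12(1+L)e\vartheta^3.$$

Now divide by $|m(s)|\ge|g^Ts|/2$.

For (b), the lower bound on $A$ follows from (3.3). Define

$$F(u)=e(x+A^{-1/2}u)/e\quad(\|u\|\le1),\qquad W=\ell^{-2}A^{-1}\preceq I.$$

Then $F\ge0$, $F(0)=1$, $\nabla^2F(0)=I-\Lambda W$ and $\|\nabla^4F\|\le L$. By (3.3) and polarization, $\|\nabla^3F(0)\|$ is bounded in terms of $L$. Nonnegativity of $F$ then bounds $\|\nabla F(0)\|$. Thus the first three derivatives of $F$ are bounded on the unit ball by some $C_1\ge1$ depending only on $L$. For $\|u\|\le1/(2C_1)$ it follows that

$$F\ge\tfrac12,\qquad \nabla^2F+\Lambda W\succeq\tfrac12I,\qquad \|W^{-1/2}\nabla F\|\ge\mu/2. \tag{3.4}$$

The last inequality is (1.3), because $\nabla f=\ell^3W^{-1/2}\nabla F$.

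Fix $\|u_0\|\le1/(4C_1)$ and let $\eta=\|\nabla F(u_0)\|$. Let $u_1$ minimize the strongly convex function

$$F(u)+\tfrac\Lambda2(u-u_0)^TW(u-u_0)$$

over $\|u-u_0\|\le1/(4C_1)$. By (3.4), $\|u_1-u_0\|\le4\eta$. If $\eta<1/(16C_1)$, then $u_1$ is interior, so $\nabla F(u_1)=-\Lambda W(u_1-u_0)$, and (3.4) gives $\mu/2\le4\Lambda\eta$. In all cases

$$\eta\ge c_0:=\min\{1/(16C_1),\ \mu/(8\Lambda)\}.$$

Set $\omega=\min\{1/(16C_1^2),\,c_0/(2C_1)\}$ and take $u_0=A^{1/2}v$. Expanding $\nabla F$ at zero gives

$$c_0\le\|g+Hv\|/\ell^3+C_1\omega/2.$$

Hence $\|g+Hv\|\ge\frac34c_0\ell^3>\omega\ell^3$. □

The following inequality explains the exponent in the stopping test of Algorithm 2.

**Lemma 3.5.** *At iterates near $x^*$, every plain index satisfies $\max\{\nu_i^{4/3},D_i\}\ge ce$.*

*Proof.* We may assume that $\nu_i\le\omega\ell^3$. Let $j\le i$ be the first index with this property. Lemma 3.4(b) with $v=0$ shows that $j\ge1$. Put $\zeta=D_j/e$.

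By (3.1), each $v\in\{\hat s_0,\dots,\hat s_j\}$ satisfies $v^TAv\le\zeta+\Lambda\zeta^2/\omega^2$. By convexity, so does $v_j$. Since $\|g+Hv_j\|=\nu_j\le\omega\ell^3$, Lemma 3.4(b) forces $\zeta+\Lambda\zeta^2/\omega^2>\omega$. Therefore $D_i\ge D_j\ge ce$. □

**Lemma 3.6.** *The sequence $x_k$ converges to $x^*$, and for all large $k$,*

$$ce_k\le\Gamma_k\le e_k,\qquad e_{k+1}\le(1-c)e_k,\qquad \|x_k-x^*\|\le Ck\ell_k. \tag{3.5}$$

*If (2.1) is tested and fails at such an iteration, then $\|x_k-x^*\|\le C\ell_k$.*

*Proof.* The values $f(x_k)$ decrease strictly to $f^*$, so $0<\Gamma_k\le e_k$. Consider an iterate near $x^*$. The loop did not stop at index $N-1$, so Lemma 3.5 and (3.1) give

$$\nu_{N-1}\ge c\ell^3,\qquad D\ge c\ell^3\|s\|. \tag{3.6}$$

With (3.2), this yields $\|\gamma s\|\le C\ell$.

We claim that $\gamma D\ge ce$. There are three cases.

- If $\gamma=1$ and $\mathrm{isMod}=0$, then $\nu_N^{4/3}\le D$, and Lemma 3.5 applies.
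- If $\gamma=1$ and $\mathrm{isMod}=1$, then $D\ge\nu_{N-1}^2/\sigma\ge c\ell^6/\|g\|$. Since $f\ge f^*$ and the Hessian is bounded near $x^*$, we have $\|g\|^2\le Ce$. Thus $D\ge ce$.
- If $\gamma<1$, put $\vartheta=\|2\gamma s\|/\ell$. By (3.6), $\gamma D\ge ce\vartheta$. The step $2\gamma s$ was rejected, so either $\vartheta>1$ or Lemma 3.4(a) gives $\frac34<\vartheta+C\vartheta^2$. In both cases $\vartheta\ge c$.

Hence the first two assertions of (3.5) hold whenever $x_k$ lies in a fixed ball about $x^*$. While the iterates starting from $x_K$ stay in this ball, their path has length at most $C\ell_K+\sum_{j\ge K}j^{-2}$, by (2.1). Choosing $K$ large with $x_K$ close to $x^*$, we see that they never leave it. The path has finite length, so $x_k\to x^*$.

The other bound in (2.1) and the geometric decay of $\ell_j$ now give

$$\|x_k-x^*\|\le C\ell_k+\sum_{j\ge k}j\ell_j\le Ck\ell_k.$$

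If (2.1) fails at iteration $k$, no extrapolated point is used in iterations $k,\dots,2k-1$. The sum can then be taken over $j\ge2k$, where it is $o(\ell_k)$. □

We turn to Algorithm 3. The first of two auxiliary lemmas describes the regularized solves.

**Lemma 3.7.** *Let $H,H'$ be bounded self-adjoint operators with $\|H-H'\|\le\eta$. Suppose that $H'$ vanishes on a closed subspace $\mathcal N$, and that $\|H'v\|\ge a\|v\|$ on $\mathcal N^\perp$, with $a>0$. Let $P'$ be the orthogonal projector onto $\mathcal N^\perp$, and let $G=(H^2+\tau I)^{-1}H$ with $\tau>0$. Then*

$$\|G\|\le\frac1a+\frac\eta\tau,\qquad \|GH-P'\|\le\Big(\eta+\frac\tau a\Big)\|G\|+\frac\eta a.$$

*Proof.* The operator $G$ is the real part of $(H+\mathrm i\sqrt\tau I)^{-1}$. The corresponding operator for $H'$ has norm at most $1/a$, and the resolvent identity bounds their difference by $\eta/\tau$.

For the second estimate, write $GH-P'=GH(I-P')-(I-GH)P'$. The first term has norm at most $\eta\|G\|$. In the second, substitute $P'=(H+(H'-H))(H')^\dagger$, and use $(I-GH)H=\tau G$ and $\|I-GH\|\le1$. □

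The second lemma belongs to the Gordan–Noether theory of forms with vanishing Hessian determinant [8]. We include a proof for quartics.

**Lemma 3.8.** *Let $Q$ be a quartic form on a finite-dimensional space, and suppose that the rank of $\nabla^2Q$ is maximal at $y$. If $\nabla^2Q(y)w=0$, then $Q(w)=0$.*

*Proof.* For a vector $u$ and small $\tau$, let

$$E=\nabla^2Q(y+\tau u)-\nabla^2Q(y)=\tau\nabla^3Q(y)[u]+\tau^2\nabla^2Q(u).$$

Split the space into the range and the kernel of $\nabla^2Q(y)$. The range block of $\nabla^2Q(y)+E$ is invertible. The rank cannot increase, so the Schur complement of that block is zero. Consequently $w^TEw=O(\|Ew\|^2)$.

The coefficient of $\tau$ gives $\nabla^3Q(y)[u,w,w]=0$ for every $u$. Now take $u=w$. Then $Ew=\tau^2\nabla^2Q(w)w$, so $12\tau^2Q(w)=w^TEw=O(\tau^4)$. □

We next use the Lyapunov–Schmidt reduction [7], whose graph is the ravine of [3]. Translate so that $x^*=0$. Let $P_0$ be the orthogonal projector onto $\mathcal K$, and let $P=I-P_0$. By the implicit function theorem there is a $C^5$ map $\varphi$ from a neighborhood of zero in $\mathcal K$ to $\mathcal K^\perp$ with

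$$P\nabla f(y+\varphi(y))=0,\qquad\varphi(0)=0,\qquad\varphi'(0)=0.$$

Define $h(y)=e(y+\varphi(y))$ and $V(y)=I+\varphi'(y):\mathcal K\to X$. Then

$$\nabla f(y+\varphi(y))=\nabla h(y),\qquad \nabla^2f(y+\varphi(y))V(y)=\nabla^2h(y). \tag{3.7}$$

The function $h$ is $C^6$ and nonnegative, and $\nabla^2h(0)=0$. Its cubic term must therefore vanish, and its quartic Taylor term $Q$ is nonnegative. For $x$ near zero and $y=P_0x$, invertibility of $H^*$ on $\mathcal K^\perp$ and Taylor's theorem give

$$\begin{gathered}\|x-y-\varphi(y)\|\le C\|P\nabla f(x)\|,\qquad \|\nabla f(x)-\nabla h(y)\|\le C\|P\nabla f(x)\|,\\ e(x)\le h(y)+C\|P\nabla f(x)\|^2.\end{gathered} \tag{3.8}$$

By (3.7), the kernel of $\nabla^2f(y+\varphi(y))$ is $V(y)\ker\nabla^2h(y)$. Since $h\ge0$, we also have:

$$\text{if }\dim\ker\nabla^2f=d\text{ on }S,\text{ then }\nabla h,\ \nabla^2h,\ \nabla^3h\text{ vanish on }h^{-1}(0)=P_0S. \tag{3.9}$$

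These facts do not use (1.3).

Write $t=t_k$, and let $\tilde O(t^j)$ denote a quantity of norm at most $k^Jt^j$, for some fixed $J$ and all large $k$. By (3.5), for every $J$,

$$k^Jt\to0,\qquad k^J\|x_k\|/t\to0,\qquad k^Jt^2/\ell_k\to0. \tag{3.10}$$

**Lemma 3.9.** *At every sufficiently late call of Algorithm 3 there is a $w\in\mathcal K$ such that*

$$Q(w)=0,\qquad\|w\|\le\|x_k\|,\qquad\tilde x_k=w+\tilde O(t^2),\qquad P\nabla f(\tilde x_k)=\tilde O(t^4).$$

*Proof.* *Step 1: corrections.* Let $z=O(t)$, $H=\nabla^2f(z)$ and $g=\nabla f(z)$. Lemma 3.7 with $H'=H^*$ and $\tau=t$ gives $G=O(1)$ and $GH=P+O(t)$. Using $g=Hz+O(t^2)$, (2.2), and a Taylor expansion of the gradient, we get

$$\mathcal C(z)=P_0z+O(t^2),\qquad \mathcal C(z)-z=O(\|g\|+t^5),\qquad P\nabla f(\mathcal C(z))=O(t\|g\|+t^5). \tag{3.11}$$

Thus $z_1=P_0z_0+O(t^2)$, and so $\nabla f(z_1)=O(t^2)$. A second application gives $z_2=P_0z_0+O(t^2)$ and $P\nabla f(z_2)=O(t^3)$.

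From now on let

$$y=P_0z_2,\qquad H=\nabla^2f(z_2),\qquad V=V(y),\qquad B=\nabla^2Q(y).$$

By (3.7) and (3.8),

$$z_2=y+\varphi(y)+O(t^3),\qquad HV=B+O(t^3). \tag{3.12}$$

*Step 2: the rank of $B$.* Let $r$ be the maximal rank of $\nabla^2Q$ on $\mathcal K$. Let $\Phi(v)$ be the sum of the squares of the $r\times r$ minors of $\nabla^2Q(v)$, with $\Phi=1$ if $r=0$. It equals the product of the squares of the $r$ largest singular values.

The polynomial $\Phi\circ P_0$ is nonzero, so $\Phi(P_0\xi_k)\ge k^{-J}$ for some $J$ and all large $k$. By (3.10), $y/t-P_0\xi_k$ tends to zero faster than every power of $1/k$. Hence $\Phi(y/t)\ge k^{-J}/2$. Since $\nabla^2Q(y/t)$ is bounded, we conclude that

$$\operatorname{rank}B=r,\qquad B^\dagger=\tilde O(t^{-2}).$$

*Step 3: the regularized inverse of $H$.* Let $\mathcal N=V\ker B$, and let $P'$ project orthogonally onto $\mathcal N^\perp$. By (3.12), $H(I-P')=O(t^3)$. Thus $H'=P'HP'$ satisfies $H-H'=O(t^3)$.

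Write any $v\in X$ as $v=Vv_0+u$, with $v_0=P_0v$ and $u\in\mathcal K^\perp$. Then

$$Hv=Bv_0+Hu+O(t^3\|v\|).$$

Applying $P$ shows that $\|u\|\le C(\|Hv\|+t^3\|v\|)$, and the same bound follows for $\|Bv_0\|$. Therefore

$$\operatorname{dist}(v,\mathcal N)\le\tilde O(t^{-2})\,(\|Hv\|+t^3\|v\|).$$

By (3.10), it follows that $\|H'v\|\ge k^{-J}t^2\|v\|$ on $\mathcal N^\perp$, for a suitable $J$. Lemma 3.7 now gives, for $G=(H^2+t^5I)^{-1}H$,

$$G=\tilde O(t^{-2}),\qquad GH=P'+\tilde O(t). \tag{3.13}$$

*Step 4: Euler's identity.* Put $b=Hz_2-3\nabla f(z_2)$. Since $z_2=y+O(t^2)$, we have $b=O(t^2)$. Expanding $\nabla f$ about $y+\varphi(y)$ and using (3.7) and (3.12), we find

$$V^THz_2=By+O(t^4),\qquad V^T\nabla f(z_2)=\nabla h(y)+O(t^5)=\nabla Q(y)+O(t^4).$$

As $By=3\nabla Q(y)$, it follows that $V^Tb=O(t^4)$.

Choose $b'\in\mathcal K^\perp$ with $PHb'=Pb$, so that $b'=O(t^2)$. The vector $b-Hb'$ lies in $\mathcal K$, where $V^T$ is the identity. Hence

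$$b-Hb'=V^Tb-(HV)^Tb'=O(t^4).$$

Since $\|GH\|\le1$, (3.13) gives $Gb=\tilde O(t^2)$. Therefore

$$z_3=(I-GH)x_k+Gb+O(t^5)=(I-P')x_k+\tilde O(t^2).$$

Write $(I-P')x_k=Vw$ with $w\in\ker B$. Then $\|w\|\le\|Vw\|\le\|x_k\|$ and $z_3=w+\tilde O(t^2)$. Lemma 3.8 gives $Q(w)=0$.

*Step 5: the last two corrections.* We have $z_3=O(t)$ and $\nabla f(z_3)=\tilde O(t^2)$. By (3.11), $z_4=w+\tilde O(t^2)$ and $P\nabla f(z_4)=\tilde O(t^3)$. By (3.8), $\nabla f(z_4)=\tilde O(t^3)$. One more application of (3.11) proves the lemma. □

**Lemma 3.10.** *At every sufficiently late call of Algorithm 3, $e(\tilde x_k)=\tilde O(t^6)$. If $S$ is a $C^2$ submanifold on which $\dim\ker\nabla^2f$ is constant, then $e(\tilde x_k)=\tilde O(t^8)$.*

*Proof.* Let $\tilde y=P_0\tilde x_k=w+\tilde O(t^2)$. By (3.8) and Lemma 3.9,

$$e(\tilde x_k)\le h(\tilde y)+\tilde O(t^8).$$

Since $Q\ge0$ and $Q(w)=0$, we have $\nabla Q(w)=0$, and hence $\nabla h(w)=O(t^4)$. Since $h\ge0$,

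$$h(w)\le h(w)+h(-w)=2Q(w)+O(t^6)=O(t^6).$$

Finally, $\nabla^2h=O(t^2)$ between $w$ and $\tilde y$. Taylor's theorem gives $h(\tilde y)=\tilde O(t^6)$.

Under the additional hypothesis, $S_0=h^{-1}(0)$ is a $C^2$ submanifold of $\mathcal K$. By (3.7), $h$ satisfies (1.3). Along its gradient flow, $h^{1/4}$ therefore decreases at a rate of at least $\mu/4$ per unit length. This gives $\operatorname{dist}(y,S_0)\le4h(y)^{1/4}/\mu$ near zero.

Since $h(\tau w)=O(\tau^5)$ as $\tau\downarrow0$, the vector $w$ is tangent to $S_0$ at zero. Thus $\operatorname{dist}(w,S_0)=O(t^2)$, and $\operatorname{dist}(\tilde y,S_0)=\tilde O(t^2)$. By (3.9), $h(\tilde y)\le C\operatorname{dist}(\tilde y,S_0)^4=\tilde O(t^8)$. □

We can now prove the main result.

**Theorem 3.11.** *Let $\{x_k\}$ be generated by Algorithm 1, and let Assumption A hold. Then:*

- *The whole sequence converges to $x^*$, and $\|x_k-x^*\|\le Ck\,e_k^{1/4}$ for large $k$.*
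- *For all large $k$, Algorithm 3 is called, (2.1) holds, and*
$$e_{k+1}\le2^{7\sqrt k}\,e_k^{3/2}.$$
- *If $S$ is a $C^2$ submanifold on which $\dim\ker\nabla^2f$ is constant, in particular if $S=\{x^*\}$, then for all large $k$*
$$e_{k+1}\le2^{9\sqrt k}\,e_k^{2}.$$

*Consequently $\liminf_k\ \ln e_{k+1}/\ln e_k\ge3/2$, and this limit is at least $2$ in the last case. The iterates converge R-superlinearly.*

*Proof.* The first assertion is Lemma 3.6. Suppose that (2.1) fails at a late iteration $k$. Then Lemmas 3.6 and 3.9, together with (3.10), give

$$\|\tilde x_k-x_k\|\le2\|x_k-x^*\|+\tilde O(t_k^2)\le C\ell_k.$$

By (3.5), the right side of (2.1) equals $k\Gamma_k^{1/4}\ge ck\ell_k$ for large $k$. This is a contradiction. Thus $k_{\rm next}$ changes finitely often, and eventually every iteration calls Algorithm 3 and satisfies (2.1).

At these iterations $e_{k+1}\le e(\tilde x_k)$. Both inequalities follow from Lemma 3.10 and $t_k\le2^{\sqrt k}e_k^{1/4}$. The statements about orders follow because $\ln(1/e_k)\ge ck$ for large $k$, by (3.5). □

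Genericity was used for only one polynomial, $\Phi\circ P_0$, which is determined by $f$ and $x^*$. For a given minimizer in $\mathbb R^n$, the proof therefore also works with a constant probe $\xi_k=\xi$, for every $\xi$ in the unit ball outside a proper algebraic set.

## 4. Computational cost.

The linear systems become increasingly ill-conditioned near a singular minimizer, so the outer rate alone does not bound the work. Let the nonzero spectrum of $H^*$ lie in $[a,\chi a]$, with $a>0$ and $\chi\ge1$. If $H^*=0$, take $a=\chi=1$.

**Theorem 4.1.** *Under Assumption A, as $\varepsilon\to0$, Algorithm 1 reaches $e_k\le\varepsilon$ with $O(\ln\ln(1/\varepsilon))$ gradients, $O(\ln(1/\varepsilon))$ function values, and at most*

$$C_0(d+1)\chi\ln(1/\varepsilon)+O(1)$$

*Hessian-vector products. The constant $C_0$ is absolute; the other constants depend on the run. In $\mathbb R^n$ the number of products is also $O(n\ln\ln(1/\varepsilon))$.*

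*Proof.* We use the standard polynomial bound for spectra with outliers [1]. For late iterations, every operator $M=H^2+\tau I$ with $\tau\in\{0,t,t^5\}$, formed at one of the six points used, has spectrum in $[0,5\chi^2a^2]$. At most $d$ spectral points lie below $a^2/4$.

For small $\eta>0$, take the Chebyshev polynomial for $[a^2/4,5\chi^2a^2]$, normalized to equal one at zero. Multiply it by $1-z/z_j$ for each outlying eigenvalue $z_j>\eta$. On the interval, these factors have product at most $\eta^{-2d}$ in modulus. We thus obtain a polynomial $q$ with $q(0)=1$ and degree $O((d+1)\chi\ln(1/\eta))$, with an absolute constant, such that on the spectrum of $M$

$$|q(z)|\le1\quad(z\le\eta),\qquad |q(z)|\le\eta\quad(z>\eta). \tag{4.1}$$

For a solve in Algorithm 3, take $\eta=t^{20}$. The whole spectrum exceeds $\eta$. After $\deg q$ steps, the CG residual is at most $\eta\sqrt{\operatorname{cond}M}\,\|Hb\|\le t^{10}$, so the solve has stopped.

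For Algorithm 2, take $M=H^2$, $\eta=\ell^{16}$ and $i=2\deg q$, and suppose that $N\ge i+2$. Let $\Pi$ be the spectral projector of $H$ for $[-\ell^8,\ell^8]$. We may assume that $\|g\|\le1$. Lemma 3.1(b) and (4.1) give $\nu_i\le\|\Pi g\|+\ell^{16}$.

The loop continued at index $i+1$, so $D_{i+1}<\nu_i^{4/3}$. By (3.1), $\|v_{i+1}\|\le1$. Hence

$$\nu_{i+1}\ge\|\Pi(g+Hv_{i+1})\|\ge\|\Pi g\|-\ell^8,$$

and so $\nu_i-\nu_{i+1}\le2\ell^8$. On the other hand, $\kappa_i\ge\nu_i^2/D_{i+1}\ge\nu_i^{2/3}$. Lemma 3.1(c) and (3.6) then give

$$\nu_i-\nu_{i+1}\ge\nu_i^{7/3}/(2\|H\|^2)\ge c\ell^7.$$

This is impossible for small $\ell$, so $N\le2\deg q+1$.

Since $t_k\ge\ell_k$ for large $k$, a late iteration uses $O((d+1)\chi\ln(1/e_k))$ products, with an absolute constant. In $\mathbb R^n$ it also uses at most $O(n)$ products. It evaluates six gradients.

For the line search, we have $\gamma D\ge ce$ from the proof of Lemma 3.6, and

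$$D\le D_{N-1}+\|g\|^2/\sigma\le1+2^k/\lambda_1.$$

It therefore uses $O(k+\ln(1/e_k))=O(\ln(1/e_k))$ function values.

By Theorem 3.11, eventually $\ln(1/e_{k+1})\ge\frac54\ln(1/e_k)$. There are thus $O(\ln\ln(1/\varepsilon))$ iterations with $e_k>\varepsilon$, and the sum of $\ln(1/e_k)$ over the late ones is at most $5\ln(1/\varepsilon)$. □

The bound has one logarithm fewer than that of [3], and it requires neither constant rank nor the optimal value. Unlike theirs, it counts Hessian-vector products and contains the nullity $d$ as an explicit factor.

## 5. Conclusions and Future Work.

For $C^6$ objectives, superlinear convergence of an inertia controlling line-search method does not require a positive definite Hessian. With a new inner stopping test and five additional CG solves per iteration, the Łojasiewicz inequality with exponent $3/4$ at a local minimizer is enough.

We have not bounded the iteration at which the superlinear phase begins, and we report no numerical experiments. The probe sequence and the tolerances were chosen for the proofs. An implementation would need better scaled choices and an analysis of rounding errors. Larger exponents are not covered, since both the line-search estimates and the factor three rely on the quartic scale.

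## 6. Appendix.

We first give a deterministic probe sequence. Let $\pi_i$ be the $i$th prime.

**Theorem 6.1.** *In $\mathbb R^n$ or $\ell^2$, the sequence with coordinates $(\xi_k)_i=2^{-i}\pi_i^{-\ln k}$ is generic.*

*Proof.* Clearly $\|\xi_k\|\le1$. A continuous polynomial $\Phi$ is a finite sum of bounded multilinear forms evaluated on the diagonal. Expanding in coordinates and using $\sum_i2^{-i}\le1$, we obtain

$$\Phi(\xi_k)=\sum_{j\ge1}c_j\,j^{-\ln k},\qquad\sum_j|c_j|<\infty.$$

By unique factorization, distinct monomials correspond to distinct integers $j$. If $\Phi\ne0$, some $c_j$ is nonzero, because finitely supported vectors are dense. For the least such $j$, dominated convergence gives $k^{\ln j}\Phi(\xi_k)\to c_j\neq0$. □

The last result shows that Assumption A covers the growth and rank hypotheses of [3].

**Theorem 6.2.** *Let $f$ be $C^6$ near a local minimizer $x^*$, and let $H^*$ have closed range and finite-dimensional kernel. Suppose that $e(x)\ge c\operatorname{dist}(x,S)^4$ near $x^*$ and that $\dim\ker\nabla^2f$ is constant on $S$. Then (1.3) holds with $\theta=3/4$.*

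*Proof.* Given a small $y\in\mathcal K$, let $\hat y$ be a nearest zero of $h$, and put $v=y-\hat y$. The growth hypothesis gives $h(y)\ge c\|v\|^4$. By (3.9) and Taylor expansion at $\hat y$,

$$v^T\nabla h(y)=4h(y)+O(\|v\|^5)\ge3h(y).$$

Hence $\|\nabla h(y)\|\ge c\,h(y)^{3/4}$. For $x$ near $x^*$ and $y=P_0x$, (3.8) now gives

$$e(x)\le C\|\nabla h(y)\|^{4/3}+C\|\nabla f(x)\|^2\le C\|\nabla f(x)\|^{4/3}.\qquad\square$$
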